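# The Price of a Restricted Domain for Continual Differentially Private Top-k Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *restricted domain* mechanism privately selects $k$ elements after reading only the top-$\bar k$ rows of a database. For a single query, this restriction costs little accuracy. We ask what it costs when the database keeps growing and the answer must stay current. Suppose that up to $n$ users arrive one at a time, each holding one element. With access to all scores, polylogarithmic error is possible. We show that hiding just two rows can force polynomial error, even when the domain has four elements. More generally, on a domain of size $d$ and for every target error $\alpha$ above a polylogarithmic level, the smallest $\bar k$ that allows $(\varepsilon,\delta)$-differential privacy is

$$\Theta\left(\min\left\{d,\ k+\frac{1}{\alpha}\left(\frac{n\ln(1/\delta)}{\varepsilon^2}\right)^{1/3}\right\}\right).$$

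The upper bound comes from a framework that adapts any additive private counter to the restricted domain. Finally, we show that this price applies only to the *deepest* query. If the depth varies on a fixed public schedule, an average depth of $k+2$ suffices for polylogarithmic error.

**KEYWORDS:** Differential privacy, top-k selection, restricted domain, continual observation, lower bounds

## 1 INTRODUCTION

Lists of the most read articles or most visited venues are rarely computed only once. They appear on dashboards that are refreshed as new users arrive. When the data are sensitive, Differential Privacy (DP) must hold for the whole sequence of lists.

In the *restricted domain* setting of Durfee and Rogers [10], the private mechanism sits on top of an unmodified database system and obtains only the top-$\bar k$ elements and the next score. Carvalho and Wang [5] propose a framework for moving any traditional selection mechanism to this setting. They remark that the resulting mechanisms might also serve as building blocks for continual release. This raises the question that we study:

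> *If a mechanism can only ask a growing database for its current top rows, how many rows does it need to keep a private top-k list accurate?*

Each requirement is cheap on its own. When every user holds one element, a single restricted domain query can be answered with logarithmic error [10]. Continual release from the full histogram has polylogarithmic error [4, 8, 11]. We show that the two requirements together are expensive.

The reason is that an element just below the cutoff is invisible. By removing a few early users, we can push it out of view for the entire stream. We can then change the arrival times of many of its other users without the mechanism noticing, and put the early users back. The mechanism is thus forced to treat streams that are far apart almost as neighbors.

Write $L=\ln(1/\delta)$. Our contributions are as follows.

- **Lower bound** (Section 4): For $\bar k\ge 2k$, the error is $\Omega\big((nL/\varepsilon^2)^{1/3}/\bar k\big)$ whenever this quantity exceeds a constant times $L/\varepsilon$. The bound holds on a known domain of $\bar k+3$ elements, and for mechanisms with unlimited memory.
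- **Constructive framework** (Section 5): We combine any additive private counter with a private "floor" that separates visible from hidden elements. The result exactly simulates a full domain DP mechanism.
- **Utility analysis** (Section 6): A floor obtained by averaging the visible scores matches the lower bound up to a constant factor and an additive $O(L^2/\varepsilon)$. This improves the polynomial term of the recomputation baseline by a factor of $\bar k$, and determines the optimal $\bar k$.
- **Application to query scheduling** (Section 7): With additive term $O(L^3/\varepsilon)$, the same error is achievable with maximum depth $\bar k$ and average depth at most $k+2$.

## 2 RELATED WORK

Durfee and Rogers [10] introduced restricted domain selection with a data-dependent threshold. Top-Stable [6] instead searches for a large gap, and Carvalho and Wang [5] filter the output of a black-box mechanism. Wu and Wirth [18] study the number of sorted and random accesses needed for private selection. All of these works concern one fixed dataset.

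Continual observation and the binary tree counter are due to Dwork et al. [11] and Chan, Shi and Song [8]. The closest work to ours is by Cardoso and Rogers [4]. Their meta-algorithm applies restricted domain mechanisms to *substreams*, which requires access to the stream itself. Their other algorithms read the entire current histogram. They observe that tree noise can be added to a current count without knowing its history, and they threshold the noisy counts to handle unknown domains. Section 5 uses both ideas. The new difficulty is that our threshold must follow a cutoff that moves and is itself sensitive.

Jain et al. [15] prove an $\tilde\Omega(n^{1/3})$ lower bound for continual selection with full access, and match it by periodic recomputation. Their bound needs a polynomially large domain and users who hold many elements. We follow their strategy of placing one coordinate of a hard problem in each block of time. Andersson et al. [1] prove lower bounds for continual counting under enlarged neighboring relations. Our neighboring relation is the standard one, and the access restriction is what enlarges it.

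Small-memory streaming mechanisms [7] and space lower bounds [14] concern a different resource. There the mechanism sees every record but cannot remember everything. Ours remembers everything that it sees.

Our lower bound uses the fingerprinting method [3], with the bias distribution of Tardos [17] and a derivative identity as in [13]. The idea of using group privacy to obtain the dependence on $\delta$ is from Steinke and Ullman [16].

## 3 PRELIMINARIES

A dataset is a stream $D=(x_1,\dots,x_n)$, fixed in advance. Each $x_t\in[d]\cup\{\emptyset\}$ is the element held by the user arriving at step $t$, if there is one. The score $f_t(i)$ is the number of occurrences of $i$ up to step $t$. Elements are ranked by decreasing score, with ties broken by index, and $f_t^{(r)}$ is the $r$th largest score. Two streams are *neighbors* if they differ at one step, at which one of them is $\emptyset$.

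**Definition 3.1 (Restricted access).** A query of *depth* $K$ at step $t$ returns the first $K+1$ elements of the current ranking with their scores. A mechanism with *schedule* $(K_1,\dots,K_n)$ makes one query of depth $K_t$ at step $t$, and then outputs at most $k$ elements. It has no other access to $D$. It has *depth* $\bar k$ if $K_t\le\bar k$ for all $t$.

**Definition 3.2 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all sets $O$ of output sequences.

Restricted domain mechanisms may return fewer than $k$ elements when scores are nearly tied. The following definition, adapted from [2], allows this.

**Definition 3.3 (Error).** An answer at step $t$ is *$\alpha$-accurate* if

(i) every returned element $i$ has $f_t(i)\ge f_t^{(k)}-\alpha$; and

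(ii) every element $i$ with $f_t(i)>f_t^{(k+1)}+\alpha$ is returned.

A mechanism has *error* $\alpha$ if, for every stream and every step, its answer is $\alpha$-accurate with probability at least $2/3$. It has *sure error* $\alpha$ if this probability is 1.

Our lower bounds are for error and our upper bounds are for sure error. Throughout, $1\le k\le\bar k<d$, $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le\min\{1/n,\varepsilon^2\}$. We write

$$L=\ln\frac1\delta,\qquad \ell=\lfloor\log_2n\rfloor+1=O(L),\qquad s=\bar k-k+1,\qquad A=\left(\frac{nL}{\bar k s^2\varepsilon^2}\right)^{1/3}.$$

For $\bar k\ge2k$ we have $A=\Theta\big((nL/\varepsilon^2)^{1/3}/\bar k\big)$. All hidden constants are absolute.

Besides composition and post-processing [12], we use two direct consequences of Definition 3.2.

- **Group privacy.** Along a chain of at most $g$ neighbor steps, the probabilities $p,p'$ of an event at the two ends satisfy $p\le e^{g\varepsilon}(p'+\delta/\varepsilon)$.
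- **Clamping.** Suppose that an $(\varepsilon,\delta)$-DP mechanism is modified so that, on every input, its output changes with probability at most $\beta$. The modified mechanism is $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-DP.

## 4 THEORETICAL RESULTS

### 4.1 Main Theorem

We state the lower bound for arbitrary schedules, so that it also applies in Section 7. Call an interval of steps *shallow* if all its queries have depth at most $\bar k$.

**Theorem 1 (Main Lower Bound).** *There is an absolute constant $C$ with the following property. Let $d\ge\bar k+3$ and $\alpha\ge L/\varepsilon$. Suppose that a schedule has at least $C(s\varepsilon\alpha)^2/L$ disjoint shallow intervals, each of at least $C\bar k\alpha$ steps. Then no $(\varepsilon,\delta)$-DP mechanism with this schedule has error $\alpha$.*

Outside these intervals, the mechanism may read the entire histogram.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. If $d\ge\bar k+3$ and $L/\varepsilon\le\alpha\le cA$, then every $(\varepsilon,\delta)$-DP mechanism with error $\alpha$ makes at least $cn/(\bar k\alpha)$ queries deeper than $\bar k$. In particular, no such mechanism has depth $\bar k$.*

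*Proof.* The assumptions give $n/(\bar k\alpha)\ge c^{-3}(s\varepsilon\alpha)^2/L\ge c^{-3}L$. Cut the steps into intervals of length $\lceil C\bar k\alpha\rceil$. For small enough $c$, the number of complete intervals is at least $n/(4C\bar k\alpha)\ge2C(s\varepsilon\alpha)^2/L$. By Theorem 1, fewer than half are shallow. Each of the others contains a deeper query. □

For example, take $k=\bar k=1$ and $d=4$. Seeing the two leading elements at all times forces error $\Omega(n^{1/3})$ for constant $\varepsilon$ and $\delta=1/n$. Seeing all four allows error $O(\log^2n)$, by Lemma 5 below.

### 4.2 Proof of Theorem 1

Suppose that $\mathcal M$ is such a mechanism. We encode a matrix in a stream. Lemma 1 shows that $\mathcal M$ must protect each row of the matrix, and Lemma 2 shows that its answers must correlate with the rows.

**Parameters.** Let $\Lambda=\ln(\varepsilon/\delta)$, so that $L/2\le\Lambda\le L$ and $e^\Lambda\ge\varepsilon n$. The intervals fit into $n$ steps, so $\varepsilon n\ge C^2L^2$. Hence $\Lambda\ge48$ if $C$ is large. Set

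$$w=\left\lceil\frac{\Lambda}{48\varepsilon}\right\rceil,\quad J=2\left(\left\lfloor\frac\alpha w\right\rfloor+1\right),\quad h=wJ,\quad q=s+2,\quad N=qJ,\quad m=\lceil4800N^2\Lambda\rceil.$$

Then $8w\varepsilon\le\Lambda/3$, $w\le\alpha$ and $2\alpha<h\le4\alpha$. Also $N\le576\,s\varepsilon\alpha/\Lambda$. For large $C$, the schedule therefore has $m+1$ disjoint shallow intervals $I_0,\dots,I_m$, in time order, each of at least $2(\bar k+3)h$ steps.

**The streams.** We use $k-1$ *leaders*, one *probe* and $q$ *crowd* elements, for a total of $\bar k+3$. For $z\in\{0,\dots,h\}^{q\times m}$, define $D(z)$ as follows. All steps not mentioned are empty.

In $I_0$, each crowd element receives $2w$ users, the probe receives $2w+h/2$, and each leader receives $2w+h$. For $j\ge1$, the interval $I_j$ has three phases.

1. There are $h$ rounds, each with one step reserved for each crowd element. In round $r$, element $i$ receives a user if $r\le z_{ij}$.
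2. There are $h$ more such rounds. In round $r$, element $i$ receives a user if $r>z_{ij}$.
3. The probe and each leader receive $h$ users.

The assignment of steps to elements does not depend on $z$, and it fits in the intervals. Each of the $\bar k+3$ elements gains exactly $h$ in $I_j$.

Let $b_j=2w+(j-1)h$, and let $t_j$ be the last step of the first phase of $I_j$. At step $t_j$, the leaders have score $b_j+h$, the probe has score $b_j+h/2$, and crowd element $i$ has score $b_j+z_{ij}$. Let $y_j=1$ if $\mathcal M$ does *not* return the probe at step $t_j$, and $y_j=0$ otherwise.

If column $j$ of $z$ is all $0$, then $f_{t_j}^{(k+1)}=b_j$. If it is all $h$, then $f_{t_j}^{(k)}=b_j+h$. Since $h/2>\alpha$, Definition 3.3 gives

$$\Pr[y_j=1]\le\tfrac13\ \text{ in the first case},\qquad \Pr[y_j=1]\ge\tfrac23\ \text{ in the second}.\tag{1}$$

Call $z$ *narrow* if any two entries in the same column differ by at most $w$.

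**Lemma 1.** *If $z$ and $z'$ are narrow and differ only in row $i$, then for every set $O$,*

$$\Pr[\mathcal M(D(z))\in O]\le e^{\Lambda/3}\big(\Pr[\mathcal M(D(z'))\in O]+e^{-\Lambda}\big).$$

*Proof.* Obtain $D^-(z)$ from $D(z)$ by removing the $2w$ users that $i$ receives in $I_0$, and obtain $D^-(z')$ likewise. We claim that every query has the same result on these two streams.

Only the score of $i$ can differ between them, and only inside some $I_j$ with $j\ge1$. Consider a crowd element $e$ after $r$ of its reserved steps in the current phase. Its gain in $I_j$ is $\min\{r,z_{ej}\}$ in the first phase and $\max\{r,z_{ej}\}$ in the second. In the third phase it is $h$. At any step, two crowd elements have values of $r$ within 1 and matrix entries within $w$. Their gains therefore differ by at most $w$.

Having lost $2w$ users, $i$ is strictly below the other $s+1$ crowd elements and the $k-1$ leaders throughout $I_j$, in both streams. These are $\bar k+1$ elements, so no query in the shallow interval $I_j$ shows $i$. This proves the claim.

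Thus $\mathcal M(D^-(z))$ and $\mathcal M(D^-(z'))$ have the same distribution. The rest of the chain from $D(z)$ to $D(z')$ consists of $4w$ neighbor steps. Group privacy and $\delta/\varepsilon=e^{-\Lambda}$ complete the proof. □

We next need a fingerprinting distribution on narrow matrices whose columns still range from $0$ to $h$. Let $p_0=1/(12N)$ and $\phi_0=\arcsin\sqrt{p_0}$. Independently for each column $j$, draw

- a level $v_j$ uniformly from $\{0,\dots,J-1\}$;
- a bias $p_j=\sin^2\phi_j$, with $\phi_j$ uniform on $[\phi_0,\pi/2-\phi_0]$;
- independent bits $X_{1j},\dots,X_{qj}$ with mean $p_j$.

Set $z_{ij}=w(v_j+X_{ij})$. This matrix is always narrow. Run $\mathcal M$ on $D(z)$, and define

$$U_{ij}=\frac{X_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad Z_i=\sum_{j=1}^m y_jU_{ij}.$$

**Lemma 2.** $\sum_{i=1}^q\mathbb E[Z_i]\ge m/(6\pi J)$.

*Proof.* Fix $j$. For $p\in[0,1]$, let $G_v(p)$ be the expectation of $y_j$ when column $j$ has level $v$ and bias $p$, and the other columns are drawn as above. This is a polynomial in $p$.

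Level $v$ with bias 1 gives the same column as level $v+1$ with bias 0, so $G_v(1)=G_{v+1}(0)$. By (1), $G_0(0)\le1/3$ and $G_{J-1}(1)\ge2/3$. Changing the bias by $p_0$ changes $G_v$ by at most $qp_0$. Telescoping gives

$$\sum_{v=0}^{J-1}\big(G_v(1-p_0)-G_v(p_0)\big)\ge\frac13-2Jqp_0=\frac16.\tag{2}$$

Differentiating the probability mass function of the $q$ bits gives

$$\mathbb E\Big[y_j\sum_iU_{ij}\ \Big|\ v_j=v,\ \phi_j=\phi\Big]=\sqrt{p(1-p)}\,G_v'(p)=\frac12\,\frac{d}{d\phi}G_v(\sin^2\phi),$$

where $p=\sin^2\phi$. Average over $v$ and $\phi$ and apply (2). The result is at least $\frac1J\cdot\frac2\pi\cdot\frac12\cdot\frac16$. Summing over $j$ proves the lemma. □

*Proof of Theorem 1.* Fix $i$ and let $\tau=m/(40N)$. Form $z'$ by redrawing row $i$ of $X$, keeping all levels and biases. Let $y'$ come from a run of $\mathcal M$ on $D(z')$, and put $Z_i'=\sum_jy_j'U_{ij}$ with the *original* $U_{ij}$.

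Given the levels, the biases and $y'$, the variables $U_{i1},\dots,U_{im}$ are independent. They have mean 0, variance 1 and magnitude at most $\sqrt{12N}$. By Bernstein's inequality,

$$\Pr[Z_i'>\tau]\le\exp\left(-\frac{\tau^2}{2m+\frac23\tau\sqrt{12N}}\right)\le\exp\left(-\frac{\tau^2}{3m}\right)\le e^{-\Lambda}.$$

Apply Lemma 1 conditionally on the levels, the biases and both matrices, and then average. This gives $\Pr[Z_i>\tau]\le2e^{-2\Lambda/3}$.

The stream has $n\ge2mqh=2mNw$ steps, so $e^\Lambda\ge\varepsilon n\ge200N^3\Lambda^2$. Since $\Lambda\ge48$, we get $e^{2\Lambda/3}\ge3200N^2$, and hence $\Pr[Z_i>\tau]\le(40N)^{-2}$. Also $\mathbb E[Z_i^2]\le m\sum_j\mathbb E[U_{ij}^2]=m^2$. By Cauchy–Schwarz,

$$\mathbb E[Z_i]\le\tau+\sqrt{\mathbb E[Z_i^2]\,\Pr[Z_i>\tau]}\le\frac{m}{20N}.$$

Summing over $i$ gives $\sum_i\mathbb E[Z_i]\le m/(20J)$. This contradicts Lemma 2, because $6\pi<20$. □

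**Stronger database interfaces.** For mechanisms of depth $\bar k$, the lower bound survives either of two natural additions.

- *Looking up elements seen before.* If the database lists only elements with positive score, element $i$ is never shown in $D^-(z)$ or $D^-(z')$. All other scores agree, so Lemma 1 still holds.
- *Knowing the number of users.* If $d\ge n+\bar k+3$, fill each empty step $t$ with a new element reserved for that step. Then exactly $t$ users have arrived by step $t$ in each of the four streams of Lemma 1. The new elements have score at most 1 and are hidden after $I_0$. The chain now has $8w$ neighbor steps, which the choice of $w$ allows.

## 5 PRACTICAL CONSTRUCTION

### 5.1 Constructive Framework

The framework takes two components as black boxes.

An *additive counter with bound $B$* is a distribution over vectors $\eta\in[-B,B]^n$ such that releasing $(b_1+\dots+b_t+\eta_t)_{t\le n}$ is $(\varepsilon_M,\delta_M)$-DP for bit streams $b$ that differ in one position.

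A *floor rule* supplies a number $\theta_t$ at each step. It runs an $(\varepsilon_R,\delta_R)$-DP mechanism $\mathcal R$ on the query results, with its own independent randomness. It computes $\theta_t$ from the outputs of $\mathcal R$ so far and from the earlier sets $S_1,\dots,S_{t-1}$ of Algorithm 1. It has *slack* $\gamma\ge0$ if, with probability 1,

$$f_t^{(K_t+1)}\le\theta_t\le f_t^{(k+1)}+\gamma\qquad\text{for all }t.\tag{3}$$

---

**Algorithm 1** Continual top-k selection on a restricted domain

**Input:** A schedule $(K_t)$, an additive counter with bound $B$, and a floor rule.

For $t=1,\dots,n$:

1. Query the database at depth $K_t$, and obtain $\theta_t$ from the floor rule.
2. For each element $i$ shown for the first time, draw and store an independent noise vector $\eta(i)$.
3. For each element $i$ shown at this step, let $\hat f_t(i)=f_t(i)+\eta_t(i)$.
4. Let $S_t$ be the set of pairs $(i,\hat f_t(i))$ from line 3 with $\hat f_t(i)>\theta_t+B$.
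5. Output the $\min\{k,|S_t|\}$ elements of $S_t$ with the largest noisy scores, breaking ties by index.

---

**Theorem 2 (Constructive Framework).** *With a floor rule of slack $\gamma$, Algorithm 1 is $(\varepsilon_M+\varepsilon_R,\delta_M+\delta_R)$-DP and has sure error $\gamma+2B$. It returns $k$ elements whenever $f_t^{(k)}>\theta_t+2B$.*

### 5.2 Proof of Theorem 2

For the analysis, draw $\eta(i)$ in advance for every $i\in[d]$. This does not change the output distribution, and it defines $\hat f_t(i)$ for hidden elements too.

**Lemma 3.** *At any step with $f_t^{(K_t+1)}\le\theta_t$, we have $S_t=\{(i,\hat f_t(i)):i\in[d],\ \hat f_t(i)>\theta_t+B\}$.*

*Proof.* A hidden element has $\hat f_t(i)\le f_t^{(K_t+1)}+B\le\theta_t+B$, so it would fail the test on line 4. □

*Proof of Theorem 2.* Neighboring streams change one bit in the stream of one element. Hence the full table $(\hat f_t(i))_{t,i}$ is $(\varepsilon_M,\delta_M)$-DP. By Lemma 3 and induction on $t$, all $\theta_t$, all $S_t$ and all answers are fixed functions of this table and the outputs of $\mathcal R$. Privacy follows from composition and post-processing.

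Suppose that a returned element $i$ has $f_t(i)<f_t^{(k)}-2B$. Each of the true top-$k$ elements then has a larger noisy score than $i$, and belongs to $S_t$ by Lemma 3. This contradicts line 5.

Next, suppose that $f_t(i)>f_t^{(k+1)}+\gamma+2B$. By (3), $\hat f_t(i)>\theta_t+B$, so $i$ belongs to $S_t$. It is in the true top-$k$, and its noisy score exceeds that of every element outside the true top-$k$. It is therefore returned.

Finally, if $f_t^{(k)}>\theta_t+2B$, all true top-$k$ elements belong to $S_t$. □

## 6 UTILITY ANALYSIS

The cutoff score $f_t^{(\bar k+1)}$ used in [5, 10] has sensitivity 1, however large $\bar k$ is. We use the mean of the visible scores below rank $k$ instead:

$$a_t=\frac1s\sum_{r=k+1}^{\bar k+1}f_t^{(r)},\qquad a_0=0.$$

Averaging reduces both the sensitivity and the speed of the floor by a factor of $s$.

**Theorem 3.** *There is an $(\varepsilon,\delta)$-DP mechanism of depth $\bar k$ with sure error*

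(a) *$O(A+L^2/\varepsilon)$ if $\bar k\ge2k$;*

(b) *$O(L^{2/3}A+L^2/\varepsilon)$ if $k\le\bar k<2k$.*

We prove (a) here and (b) in Appendix A.

**Lemma 4.** *We have $f_t^{(\bar k+1)}\le a_t\le f_t^{(k+1)}$ and $0\le a_t-a_{t-1}\le1/s$. Changing one entry of the stream changes $a_t$ by at most $1/s$.*

*Proof.* The first claim is immediate. Adding a user to an element of score $x$ raises exactly one entry of the sorted score vector by 1, namely the first entry equal to $x$. So an addition raises the mean by $0$ or $1/s$, and a removal lowers it by $0$ or $1/s$. □

**Lemma 5.** *There is an $(\varepsilon/2,\delta/2)$-DP additive counter with $B=O(L^2/\varepsilon)$.*

*Proof.* The tree counter [8, 11] assigns independent Laplace noise of scale $\sigma=2\ell/\varepsilon$ to each dyadic interval. It is $(\varepsilon/2,0)$-DP, and each $\eta_t$ is a sum of at most $\ell$ of these variables. Each variable $\xi$ satisfies $\mathbb E[e^{\xi/(2\sigma)}]=4/3$. Thus

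$$\Pr\big[\max_t|\eta_t|>B\big]\le2n(4/3)^\ell e^{-B/(2\sigma)}\le\delta/8$$

for some $B=O(\ell L/\varepsilon)$. Now clamp each $\eta_t$ to $[-B,B]$. □

We also use the bounded-noise mechanism of Dagan and Kur.

**Lemma 6 ([9], Theorem 1.1).** *Let $\varepsilon'\in(0,1]$ and $\exp\big(-M/(\log^2M\,\log^4\log M)\big)\le\delta'\le1/2$. Then $M$ queries of sensitivity $\Delta$ can be answered with $(\varepsilon',\delta')$-DP by adding i.i.d. noise whose magnitude is $O\big(\Delta\sqrt{M\ln(1/\delta')}/\varepsilon'\big)$ with probability 1.*

The lower limit on $\delta'$ holds once $M$ is at least $\ln^2(1/\delta')$ and at least an absolute constant. We ensure this by padding with dummy queries.

*Proof of Theorem 3(a).* Let $P$ be the least power of two with $P\ge\max\{s,(nL/\varepsilon^2)^{1/3}\}$. Since $s\ge\bar k/2$, we have $P/s=O(A+1)$.

Let $\mathcal R$ release an estimate $\tilde a_t$ of $a_t$ at every positive multiple $t$ of $P$, using Lemma 6 with budget $(\varepsilon/2,\delta/2)$. Set $\tilde a_0=0$. By Lemma 4, we always have $|\tilde a_t-a_t|\le R$, where

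$$R=O\left(\frac{\sqrt{nL/P}+L^{3/2}}{s\varepsilon}\right)=O\left(\frac Ps+\frac{L^{3/2}}\varepsilon\right).\tag{4}$$

Take $K_t=\bar k$. With $t'=P\lfloor t/P\rfloor$, set $\theta_t=\tilde a_{t'}+R+P/s$. Lemma 4 gives $a_t\le\theta_t\le a_t+2R+P/s$, so (3) holds with $\gamma=2R+P/s$. Apply Theorem 2 with the counter of Lemma 5. □

### 6.1 Comparison to Previous Work

The best bound that we can derive from earlier work in this access model comes from recomputation [15]. One runs the Laplace variant of [10] every $\alpha$ steps and applies advanced composition. The table compares the bounds for $\bar k\ge2k$ and $d\ge\bar k+3$, where $\tilde O$ hides powers of $L$.

| Access | Source | Error |
|---|---|---|
| Entire histogram | [4, 8, 11] | $\tilde O(1/\varepsilon)$ |
| Depth $\bar k$ | [10] with recomputation | $\tilde O\big((n/\varepsilon^2)^{1/3}+1/\varepsilon\big)$ |
| Depth $\bar k$ | Theorem 3 | $O\big((nL/\varepsilon^2)^{1/3}/\bar k+L^2/\varepsilon\big)$ |
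| Depth $\bar k$ | Corollary 1, if $cA\ge L/\varepsilon$ | $\Omega\big((nL/\varepsilon^2)^{1/3}/\bar k\big)$ |

Once $A$ exceeds a constant times $L^2/\varepsilon$, the optimal error is therefore $\Theta(A)$, with no logarithmic gap.

### 6.2 Choice of the $\bar k$ Parameter

For a single query, Carvalho and Wang suggest a fixed multiple such as $\bar k=50k$. Under continual observation, the right choice depends on the length of the stream.

**Corollary 2.** *Let $\alpha\ge C'L^2/\varepsilon$ for a sufficiently large absolute constant $C'$. The least $\bar k\ge k$ for which an $(\varepsilon,\delta)$-DP mechanism of depth $\bar k$ has error $\alpha$ is*

$$\Theta\big(\min\{d,\ k+Q\}\big),\qquad\text{where } Q=(nL/\varepsilon^2)^{1/3}/\alpha.$$

*Proof.* At depth $d-1$ all scores are visible, and the noisy top-$k$ from Lemma 5 has sure error $2B\le\alpha$. If a sufficiently large constant multiple of $k+Q$ is less than $d$, that depth suffices by Theorem 3(a).

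Conversely, suppose that depth $\bar k$ suffices. If $\bar k\ge d-2$, then $\bar k\ge d/3$. Otherwise Corollary 1 gives $\alpha>cA$. Since $s\le\bar k$, this implies $\bar k>cQ$, and so $\bar k=\Omega(k+Q)$. □

## 7 APPLICATIONS

By Corollary 2, polylogarithmic error on a large domain needs queries with about $n^{1/3}$ rows. Running such a query at every step would be costly. We now use the framework to make almost all queries small.

**Theorem 4 (Varying Depth).** *For $\bar k\ge2k$, there is an $(\varepsilon,\delta)$-DP mechanism with sure error $O(A+L^3/\varepsilon)$ whose schedule satisfies*

$$\max_tK_t\le\bar k\qquad\text{and}\qquad\frac1n\sum_{t=1}^nK_t\le k+2.$$

*For every integer $K\ge k$, at most $n/(K-k+1)$ of its queries are deeper than $K$.*

The idea is that few elements can gain much in a few steps. The noisy scores from an earlier, deeper query thus give a valid floor for a later, shallower one. This is post-processing, so it uses no privacy budget.

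*Proof.* Take $P$, $\mathcal R$, $R$ and $B$ from the proof of Theorem 3(a). Let $\nu(t)$ be the largest power of two dividing $t$.

**Construction.** For $u\ge1$, let $\mu_u$ be the $(k+1)$th largest noisy score in $S_u$ if $|S_u|>k$, and let $\mu_u=\theta_u+B$ otherwise. Set $\mu_0=\theta_0=0$.

If $P$ divides $t$, set $K_t=\bar k$ and $\theta_t=\tilde a_t+R$. Otherwise, let $u=t-\nu(t)$ and set

$$\lambda_t=\ell+\frac{\nu(t)}s,\qquad K_t=k+\left\lfloor\frac{\nu(t)}{\lambda_t}\right\rfloor,\qquad\theta_t=\mu_u+B+\lambda_t.$$

Since $\nu(t)/\lambda_t<s$, we have $K_t\le\bar k$.

**The floor is high enough.** We prove the left inequality of (3) by induction on $t$. At multiples of $P$ it follows from Lemma 4. At other steps, if $u\ge1$, the induction hypothesis and Lemma 3 give

$$\mu_u=\max\{\hat f_u^{(k+1)},\ \theta_u+B\},$$

where $\hat f_u^{(k+1)}$ is the $(k+1)$th largest noisy score on the full domain. This score is within $B$ of $f_u^{(k+1)}$. Therefore

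$$f_u^{(k+1)}+\lambda_t\ \le\ \theta_t\ \le\ \max\{f_u^{(k+1)},\theta_u\}+2B+\lambda_t.\tag{5}$$

This also holds for $u=0$, when all scores are zero.

By (5), an element with $f_t(i)>\theta_t$ either was in the top-$k$ at step $u$ or has gained more than $\lambda_t$ since then. At most $\nu(t)$ users arrived in between, so at most $\lfloor\nu(t)/\lambda_t\rfloor$ elements are of the second kind. Thus at most $K_t$ scores exceed $\theta_t$, which means that $f_t^{(K_t+1)}\le\theta_t$.

**The floor is low enough.** Let $e_t=\max\{0,\theta_t-f_t^{(k+1)}\}$. At multiples of $P$, including 0, we have $e_t\le2R$. Elsewhere, since scores never decrease, (5) gives $e_t\le e_u+2B+\lambda_t$.

Passing from $t$ to $u$ deletes the lowest nonzero binary digit. After at most $\ell$ such moves, of total length less than $P$, we reach a multiple of $P$. Hence, by (4) and Lemma 5,

$$e_t\le2R+\ell(2B+\ell)+P/s=O(A+L^3/\varepsilon).$$

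Privacy and accuracy now follow from Theorem 2.

**The schedule is cheap.** We have $\sum_{t\le n}\nu(t)\le\sum_{j<\ell}2^j\lfloor n/2^j\rfloor\le n\ell$. Since $P\ge s$,

$$\sum_t(K_t-k)\le\frac nP(s-1)+\frac1\ell\sum_t\nu(t)\le2n.$$

Finally, $K_t-k\le\nu(t)$ at every step. So $K_t>K$ implies $\nu(t)\ge K-k+1$, which holds for at most $n/(K-k+1)$ steps. □

**Optimality of the schedule.** On a sufficiently large domain, choose $\bar k$ so that Theorem 4 gives error $\alpha=\Theta(L^3/\varepsilon)$. For every $K$ with $2k\le K\le c(nL/\varepsilon^2)^{1/3}/\alpha$, the schedule has at most $2n/K$ queries deeper than $K$. By Corollary 1, applied with $K$ in place of $\bar k$, every schedule with this error has at least $cn/(K\alpha)$. The schedule is thus optimal within a factor of $O(L^3/\varepsilon)$ at all these depths simultaneously.

## 8 CONCLUSION

We determined, up to constant factors, how deep a restricted domain must be for continual private top-k selection with any error above $O(L^2/\varepsilon)$. Although the restriction is nearly free for one query, polylogarithmic error over a stream requires depth about $n^{1/3}$. Such deep queries are needed only rarely, and an average depth of $k+2$ is enough.

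Our results concern users who hold one element and streams that are fixed in advance. We have not optimized the constants or the polylogarithmic additive terms. For $k\le\bar k<2k$, the polynomial terms of our error bounds still differ by a factor of $L^{2/3}$.

## REFERENCES

[1] J. D. Andersson, A. Chaturvedi, M. Henzinger, and R. Safavi. Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727, 2026.

[2] R. Bhaskar, S. Laxman, A. Smith, and A. Thakurta. Discovering frequent patterns in sensitive data. In *KDD*, 2010.

[3] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[4] A. R. Cardoso and R. Rogers. Differentially private histograms under continual observation: Streaming selection into the unknown. In *AISTATS*, 2022. arXiv:2103.16787.

[5] R. S. Carvalho and K. Wang. A framework for practical differentially private top-k selection. Manuscript, 2023.

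[6] R. S. Carvalho, K. Wang, L. Gondara, and C. Miao. Differentially private top-k selection via stability on unknown domain. In *UAI*, 2020.

[7] T.-H. H. Chan, M. Li, E. Shi, and W. Xu. Differentially private continual monitoring of heavy hitters from distributed streams. In *PETS*, 2012.

[8] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 14(3), 2011.

[9] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022. arXiv:2012.03817.

[10] D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. In *NeurIPS*, 2019.

[11] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[12] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

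[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[14] A. Epasto, X. Lyu, and P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[15] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. In *ICML*, 2023. arXiv:2112.00828.

[16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

[17] G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

[18] H. Wu and A. Wirth. Tight data access bounds for private top-k selection. In *ICML*, 2023.

## A PROOF OF THEOREM 3(b)

When $\bar k<2k$, we have $a_t\le n/(k+1)\le2n/\bar k$. We exploit this small range by raising the floor only when needed.

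We use two standard results [12, Sections 3.5 and 3.6].

- AboveThreshold is $(\varepsilon_0,0)$-DP and halts at its first positive answer. On at most $n$ queries of sensitivity $1/s$, with probability at least $1-\beta$, it answers correctly every query farther than $8\ln(2n/\beta)/(s\varepsilon_0)$ from its threshold.
- For $\varepsilon'<1$ and $\delta'\le1/2$, an adaptive composition of $M$ such mechanisms is $(\varepsilon',\delta')$-DP if $\varepsilon_0=\varepsilon'/\sqrt{8M\ln(1/\delta')}$.

For a large constant $C_1$, set

$$g=C_1\big(L^{2/3}A+L^{3/2}/\varepsilon\big)\ge1,\qquad M=\lfloor2n/(\bar kg)\rfloor+2.$$

Run up to $M$ instances of AboveThreshold on $a_1,a_2,\dots$, where instance $j$ has threshold $jg$. When one instance halts, the next starts at the following step. Let $j_t$ be the index of the last instance started by step $t$, and put $\theta_t=(j_t+2)g$.

Use $\varepsilon'=\varepsilon/2$, $\delta'=\delta/4$ and $\beta=\delta/(16M)$. With probability at least $1-\delta/16$, all tests are correct outside a margin of

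$$O\left(\frac{\sqrt M\,L^{3/2}}{s\varepsilon}\right)=O\left(\sqrt{\frac{L^2A^3}{g}}+\frac{L^{3/2}}\varepsilon\right),$$

which is at most $g$ for large $C_1$. On this event, instance $M$ never halts, because $(M-1)g>2n/\bar k$. Moreover, at every step,

$$(j_t-2)g\le a_t\le(j_t+1)g+1.$$

The left inequality is trivial for $j_t=1$. Otherwise it holds because the previous instance halted and $a_t$ never decreases.

The right inequality holds at $t=1$, and we proceed by induction. If the test at step $t$ is negative, then $a_t\le(j_t+1)g$, and the mean rises by at most 1 in the next step. If the test is positive, the bound rises by $g\ge1$ while the mean rises by at most 1.

Thus $\theta_t\in[a_t,a_t+4g]$ for all $t$, with probability at least $1-\delta/16$. Clamp each reported $\theta_t$ to this interval, which a query of depth $\bar k$ determines. The result is an $(\varepsilon/2,\delta/2)$-DP floor rule, and it has slack $4g$ by Lemma 4. Theorem 2 and Lemma 5 give sure error $4g+2B=O(L^{2/3}A+L^2/\varepsilon)$. □
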